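# Probing for a Minimum: An Additive Budget Guarantee, and an Approximation Scheme for Polynomial Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-adaptive MINIMUM-ELEMENT problem, one selects a set of independent, non-negative, finitely supported random variables whose probing costs fit a budget $C$. The aim is to minimize their expected minimum. Goel, Guha and Munagala come within $1+\epsilon$ of the optimum by multiplying the budget by $\log\log(M/V)+O(\log(1/\epsilon))$. Here $M$ is the largest value and $V$ is the expected minimum of all the variables.

We show that an additive increase suffices, with no loss in the objective. A deterministic polynomial-time algorithm attains the optimal value for budget $C$ at cost $C+O(\log^2 L)\,c_{\max}$, where $L$ is the input length and $c_{\max}$ is the largest cost. Even for unit costs, the excess cannot be reduced to $o(\log L/\log\log L)$ unless NP has subexponential-time algorithms. When $M/V$ is polynomially bounded, or the values are polynomially bounded integers, we also give a polynomial-time approximation scheme that never exceeds the budget.

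## 1 Introduction

A router that can measure only a few paths before sending its traffic has to decide which ones to measure. If it knows the latency distributions and will use the fastest measured path, it faces the following problem, studied by Goel, Guha and Munagala [5].

**Problem 1 (MINIMUM-ELEMENT).** *The input consists of independent non-negative random variables $X_1,\dots,X_n$ with explicit finite distributions, costs $c_i\in[0,C]$, and a budget $C$. Find a set $S$ with $c(S)=\sum_{i\in S}c_i\le C$ that minimizes $f(S)=\mathbf E[\min_{i\in S}X_i]$.*

The set is chosen before any value is seen. Write OPT for the optimal value.

Within the budget, even a factor polynomial in the number $m$ of support values is NP-hard to achieve [5]. The natural question is therefore how much more must be spent to compete with OPT. The main theorem of [5] (Theorem 4.4 there) obtains value $(1+\epsilon)\mathrm{OPT}$ at cost
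$$C\Big(\log\log\frac MV+\gamma_\epsilon\Big),\qquad \gamma_\epsilon=\log\frac1{\log(1+\epsilon)},$$
where $M$ is the largest value and $V=\mathbf E[\min_{i\le n}X_i]$. That paper also proves budget factors $O(\log m+\gamma_\epsilon)$ in general and $O(\log\log M+\gamma_\epsilon)$ for integer values. It asks whether a constant factor is possible when the domain is polynomially bounded.

These guarantees all multiply the budget. We show that polylogarithmically many additional probes are enough, however large the budget is.

**Example 1.1.** *Suppose the costs are $1$, the budget is $k$, and the input length is polynomial in $k$. For fixed $\epsilon$, the bounds of [5] give value $(1+\epsilon)\mathrm{OPT}$ with $O(k\log k)$ probes. Theorem 4.2 below gives value at most $\mathrm{OPT}$ with $k+O(\log^2k)$ probes.*

### 1.1 Results

Let $L$ be the input length, $c_{\max}=\max_ic_i$, and $k=C/c_{\max}$. All our algorithms are deterministic.

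The main result (Theorem 4.2) is a polynomial-time algorithm that finds a set $S$ with
$$f(S)\le \mathrm{OPT},\qquad c(S)\le C+O\Big(D\log\Big(2+\frac{\min\{k,m\}}{D}\Big)\Big)c_{\max}.$$
The parameter $D$, defined in Section 2, is at most $\log\log(21/p_{\min})$, where $p_{\min}$ is the smallest positive tail probability. Thus $D=O(\log L)$, and the bound does not depend on the magnitudes of the values.

We prove two lower bounds. With unit costs, no polynomial-time algorithm manages with $o(\log L/\log\log L)$ extra probes unless NP has subexponential-time algorithms (Theorem 3.1). Also, the displayed bound is tight for our convex relaxation on a two-parameter family of instances (Theorem 4.4).

Section 5 gives three further guarantees. Let $a_1$ be the smallest positive value and let $R=M/\max\{V,a_1\}$. Then $R\le M/V$, and $R\le M$ for integer values.

1. For value $(1+\epsilon)\mathrm{OPT}$, one can replace $D$ by $D_\epsilon=\log\log(16R/\epsilon)$. The total cost is then always $O(C+D_\epsilon c_{\max})$. Even when $c_{\max}=C$, this recovers both $\log\log$ bounds of [5] up to a constant, with $\log\log(1/\epsilon)$ in place of $\log(1/\epsilon)$.
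2. For fixed $\delta>0$ and arbitrary costs, value at most OPT is attainable at cost $(1+\delta)C$ in quasi-polynomial time.
3. Value $(1+\epsilon)\mathrm{OPT}$ is attainable at cost **at most $C$** in time $(R/\epsilon)^{O(\epsilon^{-1/2}\log(1/\epsilon))}L^{O(1)}$. For every fixed $\epsilon$, this answers the question of [5] on polynomial domains with budget factor $1$.

The $O(\log m+\gamma_\epsilon)$ bound of [5] is not subsumed. It can be the better polynomial-time guarantee when $m$ is small, $R$ is very large, and one probe can use much of the budget.

The main theorem is proved by iterated rounding. A slight inflation of the fractional solution pays for each round. On thresholds where the undecided variables have little effect, one linear equation cancels the first-order error, and the inflation pays for the second-order error. This removes $\epsilon$.

The approximation scheme is a divide-and-conquer dynamic program. Its guesses cause only quadratic error, which allows their description length to decrease geometrically with depth.

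### 1.2 Related Work

Eppstein and Lueker [4] studied the unit-cost problem. They showed that it is NP-complete with three support values, and gave a fully polynomial approximation scheme for any fixed number of values. The exponent of their running time grows with that number, so rounding a polynomial range gives only quasi-polynomial time.

Wang, Gupta and Williams [11] studied the adaptive problem. For integer values they obtain a $4$-approximation with budget factor $O(\log\log M)$. Al-Thani and Nagarajan [1] minimize the expected cost of identifying an approximate minimum. For maximization objectives, approximation schemes were given by Chen et al. [2], Segev and Singla [10], and Liu [8]. These do not give relative error for the expected minimum, which can be dominated by events of very small probability.

Our rounding follows the pattern of geometric grouping and repeated reduction of the fractional support that Karmarkar and Karp [7] introduced for bin packing. Eisenbrand, Pálvölgyi and Rothvoß [3] related that method to the discrepancy of matrices with monotone columns. They also used scaled copies of the permutations of Newman and Nikolov [9] to obtain a squared-logarithmic lower bound, and Theorem 4.4 adapts their construction. The encoding of covering constraints by tail probabilities in Section 3 is from [5].

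## 2 Minimum-Element: Preliminaries

The variables take values in $0=a_0<a_1<\dots<a_m=M$. Put $p_{ij}=\Pr[X_i\ge a_j]$ and $l_j=a_j-a_{j-1}$. The input lists the $a_j,p_{ij},c_i$ and $C$ as rationals in binary. By independence,
$$f(S)=\sum_{j=1}^m l_j\prod_{i\in S}p_{ij},$$
with $f(\emptyset)=M$. We call an index $j$ a *row*, and fix a non-empty optimal set $S^*$. Logarithms are natural.

If $V=0$, some variable is identically zero and is optimal by itself. We therefore assume $V>0$, so that every $p_{i1}>0$. We also assume $c_{\max}>0$. Define
$$\Lambda=\max\Big\{3,\ \max_{i,j:\,p_{ij}>0}\log\frac{p_{i1}}{p_{ij}}\Big\},\qquad D=\log\Lambda .$$

The next lemma is needed only in Section 5.

**Lemma 2.1.** *Let $\epsilon\le1/16$ be a power of $1/2$, and put $\Lambda_\epsilon=\log(2R/\epsilon^2)$. In time polynomial in $L$ and $\log(1/\epsilon)$, one can construct an instance with the same costs whose objective satisfies $f\le f'\le(1+4\epsilon)f$, and in which*
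$$m'=O(\Lambda_\epsilon/\epsilon),\qquad M'/a_1'\le\epsilon e^{\Lambda_\epsilon},\qquad p'_{i1}=p_{i1},\qquad p'_{ij}\ge e^{-\Lambda_\epsilon}p'_{i1}.$$

*Proof.* Replace each positive value $a$ by $\max\{a,\epsilon V\}$, rounded up to $1+\log_2(1/\epsilon)$ significant binary digits. This map is non-decreasing, and the image of $a$ lies between $a$ and $(1+\epsilon)(a+\epsilon V)$. Since $V\le f(S)$, each objective value grows by a factor of at most $(1+\epsilon)^2$.

The new positive values lie in $[\epsilon M/R,\,2M]$, with $O(1/\epsilon)$ of them between consecutive powers of two. This gives the first two bounds.

Next raise every tail probability of $X_i$ that is below $e^{-\Lambda_\epsilon}p_{i1}$ to that value. A product containing a changed factor is at most $e^{-\Lambda_\epsilon}\prod_{i\in S}p_{i1}$. So the objective grows by at most
$$M'e^{-\Lambda_\epsilon}\prod_{i\in S}p_{i1}\le\epsilon a_1'\prod_{i\in S}p_{i1},$$
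which is $\epsilon$ times its first term. Finally, $(1+\epsilon)^3\le1+4\epsilon$. ∎

## 3 NP-Hardness with Extra Probes

We first show that the number of extra probes must grow with the input. The following construction is used again in Section 4.

**Stacked instances.** Let $A$ be a non-negative integer matrix whose columns are non-decreasing and end in $6$. Let $b$ be a vector of non-negative half-integers, one for each row, with last entry $6k_0$. Fix integers $r,q\ge2$ and an even integer $B\ge2$.

Make $r$ copies of the columns and $r$ blocks of rows, both indexed by $t=1,\dots,r$. Column $i$ of copy $t$ has entry $0$ in earlier blocks, $B^tA_{ji}$ in row $j$ of block $t$, and $6B^t$ in later blocks. Row $j$ of block $t$ has demand $6k_0\sum_{v<t}B^v+B^tb_j$.

Turn each column into a unit-cost variable with tail probabilities $q^{-\text{entry}}$. These are valid because the columns are non-decreasing. Give each row the length $l=q^{\text{demand}}$, and take the budget $k=rk_0$.

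For a set $S$, let $S_t$ be its part in copy $t$ and let $d_t=|S_t|-k_0$. Then
$$f(S)=\sum_{t,j}q^{-\Delta_{tj}},\qquad \Delta_{tj}=6\sum_{v<t}B^vd_v+B^t\Big(\sum_{i\in S_t}A_{ji}-b_j\Big).\tag{1}$$
Each $\Delta_{tj}$ is an integer, so $f(S)<q$ forces all of them to be non-negative. The instance has $\Lambda=6B^r\log q$.

**Theorem 3.1.** *Fix a positive integer $\gamma$. For unit costs and budget $k$, consider the task of finding $S$ with $f(S)\le m^\gamma\,\mathrm{OPT}$ and $|S|\le k+E$.*

*(a) The task is NP-hard for every constant $E$.*

*(b) If it can be solved in polynomial time with $E=o(\log L/\log\log L)$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{N^\alpha})$ for every $\alpha>0$.*

*Proof.* We reduce from the NP-complete problem EXACT COVER BY 3-SETS. Let the triples be $T_i\subseteq[N]$, and put $k_0=N/3$. For $1\le j\le N$ define
$$A_{ji}=|T_i\cap[1,j]|,\qquad A_{N+j,i}=3+|T_i\cap[N-j+1,N]|.$$
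Let $b_j=j$ for $j\le2N$. An exact cover meets each constraint $\sum_iA_{ji}\ge b_j$ with equality.

Conversely, suppose at most $k_0$ triples meet all the constraints. Row $N$ shows that there are exactly $k_0$ of them. Counting multiplicities, they then cover every prefix and every suffix of $[N]$ at least as many times as its length. The total coverage is $N$, so all these inequalities are equalities. Hence the triples form an exact cover.

Stack this system with $B=6(k+r)$ and $q=2m^{\gamma+1}$, where $m=2Nr$. If an exact cover exists, using it in every copy gives $\mathrm{OPT}\le m$.

Suppose that no exact cover exists and $|S|<k+r$. Some copy $t$ has $|S_t|\le k_0$, and so violates some row $j$. By (1),
$$\Delta_{tj}\le6B^{t-1}|S|-B^t<0.$$
Thus $f(S)\ge q>m^\gamma\cdot m$. An algorithm with $E<r$ therefore decides the exact cover instance.

For constant $r$ the reduction is polynomial, which proves (a). For (b), take $r=\lceil N^\beta\rceil$ with any fixed $\beta>0$. Then $\log L=\Theta(r\log N)$ and $\log L/\log\log L=\Theta(r)$, so $E<r$ for large $N$. Exact cover is decided in time $2^{O(N^\beta\log N)}$. Since $\beta$ is arbitrary, (b) follows. ∎

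## 4 Rounding Algorithm

For positive tail probabilities, the substitution $h_{ij}=-\log p_{ij}$ extends $f$ to a convex function on the unit cube. We work with any function of the form
$$F(x)=\sum_jw_je^{-h_j\cdot x},\qquad w_j>0,\qquad 0\le h_{i1}\le\dots\le h_{im}\le h_{i1}+\Lambda,\tag{2}$$
where $h_j=(h_{ij})_i$. The algorithm appears in Figure 1. Zero probabilities and finite precision are handled in the proof of Theorem 4.2.

---

**ROUND**

Set $\rho=100\lceil D\rceil$. Let $x$ minimize $F$ over $\{x\in[0,1]^n:c\cdot x\le C\}$.

Replace $x$ by a vertex of $\{y\in[0,1]^n: c\cdot y=c\cdot x,\ h_j\cdot y=h_j\cdot x\text{ for all }j\}$.

While the number $N$ of fractional coordinates of $x$ is at least $2\rho$, perform a *phase*:

1. Set $\eta=\rho/N$ and $\bar x_i=\min\{1,x_i/(1-\eta)\}$. Let $U$ be the set of fractional coordinates of $\bar x$.
2. Set $t_j=\eta\sum_{i\in U}\bar x_i(h_{ij}-h_{i1})$. Row $j$ is *low* if $t_j\le1$, and *high* otherwise. Group the low rows by $\lfloor2\sqrt{t_j}/\eta\rfloor$ and the high rows by $\lfloor\log_{1/(1-\eta)}t_j\rfloor$. The first row of a group is its *leader*.
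3. Set $W_j=w_je^{-h_j\cdot x-t_j}$ and $E_j(z)=\sum_{i\in U}h_{ij}\bar x_iz_i$. Find a vertex $z\in\mathbb R^U$ of the polytope
$$-1\le z_i\le\min\{1,\ 1/\bar x_i-1\},\qquad E_j(z)=0\ \text{ for every leader }j,$$
$$\sum_{j\text{ low}}W_jE_j(z)=0,\qquad\sum_{i\in U}c_i\bar x_iz_i=0,\qquad\sum_{i\in U}z_i=0.$$
4. Replace $x$ by $x'$, where $x'_i=\bar x_i(1+z_i)$ for $i\in U$ and $x_i'=\bar x_i$ otherwise.

Output $\{i:x_i>0\}$.

---

Figure 1: The rounding algorithm.

The polytope in step 3 contains $0$, so it has a vertex. Each phase makes a constant fraction of the remaining coordinates integral and does not increase $F$.

**Lemma 4.1.** *After a phase, $x'$ has at most $3N/4$ fractional coordinates, and*
$$F(x')\le F(x),\qquad c\cdot x'\le c\cdot x+\min\Big\{\rho\,c_{\max},\ \frac{2\rho}{N}\,c\cdot x\Big\}.$$

*Proof.* *Fractional coordinates.* The $t_j$ are non-decreasing and lie in $[0,\rho\Lambda]$. There are at most $2/\eta+1$ low groups and at most $\log(\rho\Lambda)/\eta+1$ high groups. So the number of equations in step 3 is at most
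$$\frac N\rho\big(2+\log(\rho\Lambda)\big)+5\le0.08N+5\le N/4 .$$
At a vertex, at most $N/4$ of the $z_i$ therefore lie strictly between their bounds. Since $\sum z_i=0$ and every $z_i\ge-1$, at most $N/2$ of them equal $1$. Every other coordinate has $x_i'\in\{0,1\}$.

*Cost.* We have $c\cdot x'=c\cdot\bar x$. Step 1 changes only the $N$ fractional coordinates. As $\eta\le1/2$, each satisfies $\bar x_i-x_i\le\eta\bar x_i\le\min\{\eta,2\eta x_i\}$. Multiply by $c_i$ and sum.

*Objective.* For $i\in U$ we have $\bar x_i-x_i=\eta\bar x_i$. Hence $h_j\cdot\bar x\ge h_j\cdot x+t_j$. Writing $E_j=E_j(z)$, we get
$$F(x')\le\sum_jW_je^{-E_j},\qquad F(x)=\sum_jW_je^{t_j}.$$
Let $j'\le j$ be the leader of row $j$. Since $E_{j'}=0$, $|z_i|\le1$ and $h_{ij}\ge h_{ij'}$,
$$|E_j|\le\sum_{i\in U}(h_{ij}-h_{ij'})\bar x_i=\frac{t_j-t_{j'}}\eta .$$

If $j$ is high, then $t_{j'}\ge(1-\eta)t_j$. Thus $|E_j|\le t_j$, and $e^{-E_j}\le e^{t_j}$.

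If $j$ is low, then $t_j-t_{j'}\le2\sqrt{t_j}(\sqrt{t_j}-\sqrt{t_{j'}})\le\eta\sqrt{t_j}$. Thus $|E_j|\le\sqrt{t_j}\le1$. We use the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$, together with the equation on the low rows:
$$\sum_{j\text{ low}}W_je^{-E_j}\le\sum_{j\text{ low}}W_j(1-E_j+t_j)=\sum_{j\text{ low}}W_j(1+t_j)\le\sum_{j\text{ low}}W_je^{t_j}.$$
Adding the high and low rows gives $F(x')\le F(x)$. ∎

**Theorem 4.2.** *There is a deterministic polynomial-time algorithm for MINIMUM-ELEMENT that returns a set $S$ with $f(S)\le\mathrm{OPT}$ and*
$$c(S)\le C+O\Big(D\log\Big(2+\frac{\min\{k,m\}}D\Big)\Big)c_{\max}\le C+O(\log^2L)\,c_{\max}.$$

*Proof.* *Reduction to (2).* Try each variable $i_0$ as a member of the solution, and subtract its cost from the budget. Keep the rows with $p_{i_0j}>0$, which form a prefix, and give them weights $w_j=l_jp_{i_0j}$. Keep the other variables whose tail probabilities are positive on all these rows. The value of adding a set of them to $i_0$ has the form (2). Run ROUND, add $i_0$, and return the best result over all $i_0$.

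Suppose $i_0$ is the member of $S^*$ with the shortest such prefix. Then the rest of $S^*$ is kept, so the fractional minimum is at most OPT. No phase increases $F$, and neither does the final rounding up. The result therefore has value at most OPT.

*Cost.* The following bound holds for every $i_0$. The initial vertex has at most $m+1$ fractional coordinates. By Lemma 4.1, the successive values of $N$ decrease by a factor of at least $4/3$, and all are at least $2\rho$. Hence the sum of $2\rho/N$ over the phases is at most $4$, and $c\cdot x\le e^4C$ throughout.

The phases with $N>k$ add at most
$$2\rho e^4C\sum\frac1N\le\frac{8e^4\rho C}k=O(\rho\,c_{\max}).$$
The other phases have $2\rho\le N\le\min\{k,m+1\}$. There are $O(\log(2+\min\{k,m\}/\rho))$ of them, and each adds at most $\rho\,c_{\max}$. The final rounding adds at most $2\rho\,c_{\max}$. This proves the cost bound.

*Precision.* Let $\tau=2^{-P(L)}$ for a sufficiently large polynomial $P$. We make four approximations.

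- Replace the $h_{ij}$ by non-negative rationals within $\tau$, non-decreasing in $j$. This changes $F$ by a factor of at most $e^{n\tau}$ and $\Lambda$ by at most $2\tau$. The count of equations in Lemma 4.1 has room for this change.
- Minimize $\log F$ only to additive error $\tau$. It is convex and $L^{O(1)}$-Lipschitz, so the ellipsoid method [6] finds such a feasible point in polynomial time.
- In step 3, use rationals within relative error $\tau$ of the $W_j$. Since $|E_j|\le1$ on low rows, this adds at most $\tau F(x)$ to the bound on $F(x')$.
- After each phase, round the coordinates down to multiples of $\tau$. This increases neither the cost nor $N$, and multiplies $F$ by at most $\exp(\tau L^{O(1)})$.

All linear programs now have polynomial bit length, and the output satisfies $f(S)\le(1+\tau L^{O(1)})\mathrm{OPT}$. Let $Q\le2^L$ be the product of the input denominators. Every value of $f$ is a multiple of $1/Q$ and is at most $2^L$. Our choice of $\tau$ gives $f(S)<\mathrm{OPT}+1/Q$, and hence $f(S)\le\mathrm{OPT}$. ∎

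We next show that a better general bound cannot come from comparison with the same fractional optimum. We need one result from discrepancy theory.

**Theorem 4.3 (Newman and Nikolov [9]).** *For $N=3^s$, there are three orderings of $[N]$ with the following property. Under every coloring $[N]\to\{-1,1\}$, some prefix of one of the orderings has color sum at least $s/3$ in absolute value.*

**Theorem 4.4.** *For every integer $s\ge1$ and every even $r\ge2+\log s$, there is a unit-cost instance with $k=r3^s/2$, $m=12k$ and $D=\Theta(r)$ in which every set of value at most the fractional optimum has size at least*
$$k+\frac{rs}{108}=k+\Omega\big(D\log(2+k/D)\big).$$

*Proof.* Write down the three orderings of Theorem 4.3, followed by their reversals. This gives a word of length $6N$. Let $A_{ji}$ count the occurrences of $i$ among its first $j$ letters. Put $b_j=j/2$ and $k_0=N/2$.

Stack this system with $B=2$ and $q=2m$, where $m=6Nr$. Then $D=\log(6\cdot2^r\log q)=\Theta(r)$. The point $x\equiv1/2$ costs $k$ and has value $m$. Hence a set $S$ as in the theorem has every $\Delta_{tj}\ge0$.

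Put $Y_0=0$ and $Y_t=Y_{t-1}/2+d_t$. By (1),
$$2^{-t}\Delta_{tj}=3Y_{t-1}+\sum_{i\in S_t}A_{ji}-j/2 .$$
For the last row of block $t$ this equals $6Y_t$. So all $Y_t\ge0$, and $d_t\le Y_t$.

Color $S_t$ by $+1$ and its complement by $-1$, and take the prefix given by Theorem 4.3. Either it has sum at most $-s/3$, or the complementary suffix has sum at most $2d_t-s/3$. That suffix is a prefix of a reversed ordering. In both cases some row $j$ and some $a\in\{0,\dots,6\}$ satisfy
$$\sum_{i\in S_t}A_{ji}-j/2\le a\,d_t-s/6\le6Y_t-s/6 .$$
Thus $3Y_{t-1}+6Y_t\ge s/6$ for every $t$, which gives $\sum_tY_t\ge rs/54$. Finally,
$$|S|-k=\sum_td_t\ge\tfrac12\sum_tY_t\ge\frac{rs}{108}.\qquad∎$$

## 5 Further Approximation Algorithms

### 5.1 A Bound in Terms of the Range

**Theorem 5.1.** *Let $\epsilon\in(0,1/2]$ and $D_\epsilon=\log\log(16R/\epsilon)$. In time polynomial in $L$ and $\log(1/\epsilon)$, one can find $S$ with $f(S)\le(1+\epsilon)\mathrm{OPT}$ and*
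$$c(S)\le C+O\Big(D_\epsilon\min\Big\{\log\Big(2+\frac k{D_\epsilon}\Big),\ D_\epsilon+\log\frac1\epsilon\Big\}\Big)c_{\max}.$$
*In particular, $c(S)=O(C+D_\epsilon c_{\max})$.*

*Proof.* Apply Lemma 2.1 with a power of $1/2$ between $\epsilon/16$ and $\epsilon/8$. The new instance has $D=O(D_\epsilon)$ and $\log m=O(D_\epsilon+\log(1/\epsilon))$. Now apply Theorem 4.2, whose bound is increasing in $D$. The last statement follows from $\log(2+y)\le1+y$. ∎

### 5.2 Expensive Probes

The additive bound is weakest when a few probes use most of the budget. Such probes can be enumerated.

**Theorem 5.2.** *For $\delta\in(0,1/2]$, one can find $S$ with $f(S)\le\mathrm{OPT}$ and $c(S)\le(1+\delta)C$ in time $n^{O(D\delta^{-1}\log(1/\delta))}L^{O(1)}$.*

*Proof.* Let $k'=KD\delta^{-1}\log(1/\delta)$, where $K$ is a large constant. Call a variable *expensive* if it costs more than $C/k'$. Enumerate the sets $T$ of expensive variables with $c(T)\le C$. Each has fewer than $k'$ members, and one of them is the expensive part of $S^*$.

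Keep each $T$ as a candidate. Also complete it by the algorithm of Theorem 4.2, run on the inexpensive variables with budget $C-c(T)$ and row weights $l_j\prod_{i\in T}p_{ij}$. Rows of weight zero and unaffordable variables are dropped. The analysis of that algorithm allows arbitrary positive weights, and its cost bound uses $C$ and $c_{\max}$ only as upper bounds. The excess is therefore $O(D\log(2+k'/D))\,C/k'$, which is at most $\delta C$ for large $K$. Return the best candidate. ∎

### 5.3 An Approximation Scheme for Polynomial Range

We now allow no excess cost. Let $\epsilon\le1/16$ be a power of $1/2$. Apply Lemma 2.1, drop the primes, and scale the values so that $l_1=1$. Then $M\le\epsilon e^{\Lambda_\epsilon}$.

Put $g_{ij}=h_{ij}-h_{i1}\in[0,\Lambda_\epsilon]$ and $G_j(S)=\sum_{i\in S}g_{ij}$. We have
$$f(S)=\exp\Big(-\sum_{i\in S}h_{i1}\Big)\sum_jl_je^{-G_j(S)}.\tag{3}$$
The last sum is at least $1$, because $G_1=0$. Let $S^*$ be optimal for this instance. The algorithm has three steps.

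**Step 1: Signatures.** By trying all rows, we may assume that we know the last row $J$ with $G_J(S^*)\le\Lambda_\epsilon$. Put $\tau=\log(1+\epsilon/n)$. The *size* of a set is
$$\sigma(S)=\sum_{i\in S}\big(1+\lfloor g_{iJ}/\tau\rfloor\big).$$
Its *signature* consists of $\sigma(S)$, $\sum_{i\in S}\lfloor h_{i1}/\tau\rfloor$ and, if $J<m$, $\sum_{i\in S}\lfloor g_{i,J+1}/\tau\rfloor$. Signatures add over disjoint unions, and there are $(L\Lambda_\epsilon/\epsilon)^{O(1)}$ of them.

Let $H$ be the least integer with $2^H>\Lambda_\epsilon/\tau+n$. For $0\le\ell\le H$, call $S$ *$\ell$-small* if $\sigma(S)<2^{H-\ell}$. Thus $S^*$ is $0$-small, and only $\emptyset$ is $H$-small. An $\ell$-small set has $G_j(S)\le\mu_\ell:=\tau2^{H-\ell}$ for all $j\le J$. Note that $\mu_0=\Theta(\Lambda_\epsilon)$.

**Step 2: Scores.** For $u,\lambda\in\mathbb R_{\ge0}^J$, define the *score*
$$\Phi_{u,\lambda}(S)=\sum_{j\le J}\big(u_je^{-G_j(S)}+\lambda_jG_j(S)\big).$$
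Set
$$\epsilon_\ell=\epsilon3^{-\ell},\qquad\eta_\ell=\sqrt{\epsilon_{\ell+1}/180},\qquad\theta_\ell=1+1.45\,\epsilon_{\ell+1}.$$
Since $\epsilon_{\ell+1}\le1/48$, we have $\theta_\ell^2\le1+\epsilon_\ell$.

Let $\mathcal N_\ell$ be the set of non-decreasing vectors in $[0,\mu_\ell]^J$ whose entries are multiples of $\eta_\ell$. For $b,b'\in\mathcal N_\ell$, the corresponding *child* of $(u,\lambda)$ is the pair
$$u_j'=\tfrac54u_je^{-b_j},\qquad\lambda_j'=\lambda_j+\tfrac14u_je^{-b_j'}.$$
Let $\mathcal O_0$ consist of the single pair $((l_j)_{j\le J},0)$. Let $\mathcal O_{\ell+1}$ consist of all children of $(u,\lambda)$ and of $(\theta_\ell u,\lambda)$, for $(u,\lambda)\in\mathcal O_\ell$.

The two extra quarters in a child act like a Bregman proximal term in convex optimization. They make the error caused by the grid quadratic in $\eta_\ell$.

**Lemma 5.3.** *Let $Z$ and $T^*$ be disjoint sets whose union is $\ell$-small. Obtain $b,b'\in\mathcal N_\ell$ by rounding down $(G_j(Z))_{j\le J}$ and $(G_j(Z\cup T^*))_{j\le J}$. Let $(u',\lambda')$ be the corresponding child of a non-negative pair $(u,\lambda)$. If $T$ is disjoint from $Z$ and*
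$$\Phi_{u',\lambda'}(T)\le\Phi_{(1+\epsilon_{\ell+1})u',\lambda'}(T^*)+\kappa',$$
*then*
$$\Phi_{u,\lambda}(Z\cup T)\le\Phi_{\theta_\ell u,\lambda}(Z\cup T^*)+\kappa'.$$

*Proof.* Write $\eta=\eta_\ell$, $W_j=u_je^{-G_j(Z\cup T^*)}$ and $y_j=G_j(T)-G_j(T^*)$. Then $u_j'e^{-G_j(T^*)}=(1+\beta_j)W_j$ and $\lambda_j'=\lambda_j+\chi_jW_j$, where
$$1+\beta_j\in\big[\tfrac54,\tfrac54e^\eta\big],\qquad\chi_j\in\big[\tfrac14,\tfrac14e^\eta\big].$$
As $\eta<0.1$, we have $1/4\le\beta_j\le0.4$ and $|\beta_j-\chi_j|\le1.5\eta$. The hypothesis gives
$$\sum_j\big[W_j(e^{-y_j}-1)+\lambda_jy_j\big]+\sum_jW_j\big[\beta_j(e^{-y_j}-1)+\chi_jy_j\big]\le1.4\,\epsilon_{\ell+1}\sum_jW_j+\kappa'.$$
The first sum equals $\Phi_{u,\lambda}(Z\cup T)-\Phi_{u,\lambda}(Z\cup T^*)$.

To bound the second sum, minimize over $y$ and use $\log v\ge1-1/v$:
$$\beta(e^{-y}-1)+\chi y\ge\chi-\beta+\chi\log\frac\beta\chi\ge-\frac{(\beta-\chi)^2}\beta\ge-9\eta^2 .$$
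The lemma follows because $1.4\,\epsilon_{\ell+1}+9\eta^2=\theta_\ell-1$. ∎

**Step 3: The table.** Put $\kappa=\epsilon2^{-H}$. For every level $\ell$ and every interval $I\subseteq[n]$, possibly empty, Figure 2 builds a family $\mathcal F(\ell,I)$ of subsets of $I$.

---

**TABLE**

Set $\mathcal F(H,I)=\{\emptyset\}$ for all $I$. For $\ell=H-1,\dots,0$ and every interval $I$:

1. The *candidates* are $\emptyset$ and all $\ell$-small sets $T_1\cup\{i\}\cup T_2$ with $i\in I$, $T_1\in\mathcal F(\ell+1,I_{<i})$ and $T_2\in\mathcal F(\ell+1,I_{>i})$.
2. For each $(u,\lambda)\in\mathcal O_\ell$, evaluate the scores of the candidates to within $\kappa/4$. Divide the results into buckets of width $\kappa/2$.
3. For each pair $(u,\lambda)$, signature and bucket, put a cheapest candidate into $\mathcal F(\ell,I)$.

Among the sets in $\mathcal F(0,[n])$ that cost at most $C$, output one minimizing $f$.

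---

Figure 2: The dynamic program for a fixed row $J$.

**Lemma 5.4.** *Let $T^*\subseteq I$ be $\ell$-small and let $(u,\lambda)\in\mathcal O_\ell$. Then some $T\in\mathcal F(\ell,I)$ has the signature of $T^*$, costs at most $c(T^*)$, and satisfies*
$$\Phi_{u,\lambda}(T)\le\Phi_{(1+\epsilon_\ell)u,\lambda}(T^*)+(2^{H-\ell}-1)\kappa .$$

*Proof.* We use downward induction on $\ell$. The empty set is the only set of size zero, so it is always kept. This settles the case $T^*=\emptyset$, and with it the case $\ell=H$.

Otherwise split $T^*=T_1^*\cup\{i\}\cup T_2^*$ at a median index $i$, weighted by size. Both $T_1^*\subseteq I_{<i}$ and $T_2^*\subseteq I_{>i}$ have size at most $\sigma(T^*)/2$, so they are $(\ell+1)$-small. Put $\kappa'=(2^{H-\ell-1}-1)\kappa$.

First take $Z=\{i\}\cup T_2^*$ and the pair $(\theta_\ell u,\lambda)$. The child specified by Lemma 5.3 lies in $\mathcal O_{\ell+1}$. Applying the induction hypothesis to that child and to $T_1^*$ gives a set $T_1\in\mathcal F(\ell+1,I_{<i})$. By Lemma 5.3,
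$$\Phi_{\theta_\ell u,\lambda}(T_1\cup\{i\}\cup T_2^*)\le\Phi_{\theta_\ell^2u,\lambda}(T^*)+\kappa'.$$

The set on the left has the signature of $T^*$, so it is still $\ell$-small. Repeat the argument for $T_2^*$, with $Z=T_1\cup\{i\}$ and the pair $(u,\lambda)$. This gives $T_2\in\mathcal F(\ell+1,I_{>i})$ with
$$\Phi_{u,\lambda}(T_1\cup\{i\}\cup T_2)\le\Phi_{\theta_\ell u,\lambda}(T_1\cup\{i\}\cup T_2^*)+\kappa'.$$

Both replacements preserve the signature and do not increase the cost. So $T_1\cup\{i\}\cup T_2$ is a candidate. The set kept for its signature and bucket costs no more, and has score at most $\kappa$ larger. The claim follows from $\theta_\ell^2\le1+\epsilon_\ell$ and $2\kappa'+\kappa=(2^{H-\ell}-1)\kappa$. ∎

**Theorem 5.5.** *For $\epsilon\in(0,1/2]$, one can find $S$ with $c(S)\le C$ and $f(S)\le(1+\epsilon)\mathrm{OPT}$ in time*
$$(R/\epsilon)^{O(\epsilon^{-1/2}\log(1/\epsilon))}\,L^{O(1)}.$$
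*In particular, MINIMUM-ELEMENT has a polynomial-time approximation scheme when $M/V$ is polynomially bounded, and when the values are polynomially bounded integers.*

*Proof.* *Value.* Apply Lemma 5.4 to $S^*$ at level $0$. It gives $S\in\mathcal F(0,[n])$ with $c(S)\le C$ and
$$\sum_{j\le J}l_je^{-G_j(S)}\le(1+\epsilon)\sum_{j\le J}l_je^{-G_j(S^*)}+\epsilon .$$
The two sets have the same signature, and $n\tau\le\epsilon$. Hence $\sum_{i\in S}h_{i1}\ge\sum_{i\in S^*}h_{i1}-\epsilon$. If $J<m$, then also $G_{J+1}(S)\ge\Lambda_\epsilon-\epsilon$. The rows after $J$ therefore contribute at most $Me^{\epsilon-\Lambda_\epsilon}\le2\epsilon$ to the sum in (3).

That sum is at least $1$ for $S^*$, so $f(S)\le e^\epsilon(1+4\epsilon)f(S^*)$. By Lemma 2.1, the output is a $(1+O(\epsilon))$-approximation for the original instance. Rescaling $\epsilon$ gives the stated guarantee.

*Running time.* Put $N_\ell=\mu_\ell/\eta_\ell$. Then $N_\ell=N_0(\sqrt3/2)^\ell$ and $N_0=\Theta(\Lambda_\epsilon/\sqrt\epsilon)$. Since $J=O(\Lambda_\epsilon/\epsilon)$,
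$$\log|\mathcal N_\ell|=\log\binom{J+\lfloor N_\ell\rfloor}{J}\le N_\ell\big(1+\log(1+J/N_\ell)\big)=N_\ell\cdot O\big(\ell+\log(1/\epsilon)\big).$$
Summing over $\ell$ shows that at every level
$$|\mathcal O_\ell|\le2^H\prod_{v<H}|\mathcal N_v|^2\le2^H\exp\big(O(\Lambda_\epsilon\epsilon^{-1/2}\log(1/\epsilon))\big).$$
Here $2^H=O(n\Lambda_\epsilon/\epsilon)$.

The quantity $\sum_j(u_j+\lambda_j)$ starts at no more than $M$ and grows by a factor of at most $\frac32\theta_\ell\le2$ per level. So all candidate scores lie in $[0,2^HM\mu_0]$, and there are $O(4^HM\mu_0/\epsilon)$ buckets. Each score is an explicit expression in exponentials, logarithms and square roots. It can be evaluated to within $\kappa/4$ in time polynomial in $L$ and $1/\epsilon$.

The total work is polynomial in $L$, $1/\epsilon$, and the numbers of pairs, signatures and buckets. Substituting $e^{\Lambda_\epsilon}=2R/\epsilon^2$ gives the stated bound. ∎

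## 6 Conclusions

For non-adaptive MINIMUM-ELEMENT, the optimal value can be matched in polynomial time for the price of $O(\log^2L)$ additional probes. On polynomial ranges it can be approached to any fixed accuracy within the original budget.

For unit costs, and under the assumption of Theorem 3.1(b), the number of extra probes needed in polynomial time lies between order $\log L/\log\log L$ and order $\log^2L$. Closing this gap remains open. By Theorem 4.4, a better upper bound must compare the algorithm with something stronger than the convex relaxation used here. It also remains open whether the exponent of $R$ in Theorem 5.5 can be made independent of $\epsilon$.
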